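\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ul}{\underline{\lambda}}

\begin{document}

\title{A global maximum principle for recursive optimal control problems with varying terminal time and possibly tangential arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

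\textbf{Abstract}: We study the control of a decoupled forward-backward stochastic differential equation (FBSDE) which is stopped when the mean of a function of the forward state first reaches a given level. The known maximum principle for this problem requires a convex control domain and a derivative of the mean that is continuous and nonzero at the optimal terminal time. We remove these requirements for coefficients that are twice differentiable in the state, with standard bounds, and for controls with bounded moments. Outside two explicit cases of tangential arrival, we obtain a pointwise maximum principle in normal form, with one scalar multiplier and a terminal condition on the Hamiltonian. In the first exceptional case the principle holds in Fritz John form. In the second, for a constraint function with four derivatives, it holds in Fritz John form with one more multiplier. Examples show that neither exception can be removed.

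\section{Introduction}

In a recursive optimal control problem with horizon $t$, a control $u(\cdot)$ drives the system
\begin{equation}\label{state}
\begin{cases}
dX^u(s)=f(s,X^u(s),u(s))ds+\sigma(s,X^u(s),u(s))dW(s), & X^u(0)=x_0,\\
dY(s)=g(s,X^u(s),Y(s),Z(s),u(s))ds+Z(s)dW(s), & Y(t)=\Psi(X^u(t)),
\end{cases}
\end{equation}
and has the cost
\begin{equation}\label{cost}
J(u,t)=\E\Big[\int_0^t l(s,X^u(s),Y(s),Z(s),u(s))ds+\beta(X^u(t))+\gamma(Y(0))\Big].
\end{equation}

For a fixed horizon, necessary conditions are well understood. Peng \cite{peng90} introduced the second-order adjoint equation to treat forward systems with a non-convex control domain. The recursive problem was treated in \cite{peng93} for a convex domain and by Hu \cite{hu} for a general one. See \cite{hjx} for fully coupled systems.

Yang \cite{yang20} proposed to let the horizon depend on the control through
\begin{equation}\label{tau}
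\tau^u=\inf\{t\in[0,T]:M^u(t)\ge\alpha\}\wedge T,\qquad M^u(t)=\E[\Phi(X^u(t))].
\end{equation}
Applications to investment and a related minimum-time problem appear in \cite{yang22,yang25}. Wang and Yang \cite{wy} studied the minimization of $J(u)=J(u,\tau^u)$ for the system \eqref{state} with a convex control domain. Shi and Yang \cite{sy} allowed a non-convex domain, for forward systems only. For an optimal control $\bar u$, the results of \cite{yang20,wy,sy} distinguish three cases:

$(i)$ $\tau^{\bar u}<T$;

$(ii)$ $\tau^{\bar u}=T$ and $M^{\bar u}(T)=\alpha$;

$(iii)$ $M^{\bar u}(t)<\alpha$ for all $t\in[0,T]$.

\noindent All three papers differentiate $u\mapsto\tau^u$. To do so they assume that $h^{\bar u}=dM^{\bar u}/dt$ is continuous and nonzero at $\tau^{\bar u}$. This is a hypothesis on the unknown optimal control, and without it $\tau^u$ need not even be continuous. Deterministic problems with hitting or crossing times raise similar difficulties; see \cite{cps} for exit time problems under a controllability condition, and \cite{bbr} for a relaxation of transversality in the time crisis problem.

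We make no hypothesis on $h^{\bar u}$. Under Assumptions \ref{a1} and \ref{a2} below, and for controls with bounded moments, our contributions are the following.

(\textbf{i}) For any Borel control domain, we prove a pointwise maximum principle in normal form, except in two explicit cases of tangential arrival. The varying terminal time enters through one number $\lambda$. In case $(i)$ this number solves a scalar equation. In case $(ii)$ a single $\lambda$ replaces the direction-dependent alternative of \cite{wy,sy}.

(\textbf{ii}) In the two exceptional cases we prove Fritz John principles. The second needs a smoother $\Phi$ and contains an additional multiplier. We show by examples that normality can fail in the first case and that the additional multiplier can be indispensable in the second.

The proof does not differentiate $\tau^u$. A perturbed mean that falls short of $\alpha$ is steered to $\alpha$ by a new control on a short final interval. When no control can do this, we mix two perturbations so that the terminal time is asymptotically unchanged.

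Section \ref{s2} formulates the problem and states the theorem. Section \ref{s3} contains the variational estimates. Section \ref{s4} proves the theorem and gives examples, and Section \ref{s5} concludes.

\section{Varying terminal time optimal control problem}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\F_t\}$. Let $U$ be a nonempty Borel subset of a Euclidean space. The set $\mathcal U$ of admissible controls consists of the progressively measurable $U$-valued processes with $\sup_{t\le T}\E|u(t)|^r<\infty$ for every $r\ge2$. We write $w=(x,y,z)\in\R^n\times\R^m\times\R^{m\times d}$, and $\sigma^j,z^j$ for the columns of $\sigma,z$. We suppose that $\Phi(x_0)<\alpha$.

\begin{assumption}\label{a1}
The functions $f,\sigma,g,l$ are progressively measurable, are defined for $u$ in the closure of $U$, and are continuous in $(t,w,u)$. The functions $\Psi,\beta,\gamma,\Phi$ are deterministic. All eight are twice differentiable in $w$. Their second derivatives are bounded and uniformly continuous in $w$, uniformly in $(\omega,t,u)$.
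\end{assumption}

\begin{assumption}\label{a2}
The derivatives $f_x,\sigma_x,g_w,\Psi_x$ are bounded, and
\[
|f|+|\sigma|\le C(1+|x|+|u|),\qquad |g|+|l_w|+|l|^{1/2}\le C(1+|w|+|u|).
\]
\end{assumption}

The next assumption is used only in part (i)(c) of the theorem.

\begin{assumption}\label{a3}
The function $\Phi$ has bounded and uniformly continuous derivatives of orders three and four.
\end{assumption}

For a process $a$ on a given time interval, let $\|a\|_{r,e}$ be the $L^r(\Omega)$ norm of its pathwise $L^e(dt)$ norm. Let $\mathcal M^2$ be the space of progressively measurable processes with norm $\|\cdot\|_{2,2}$, and $\mathcal S^2$ the space of continuous adapted processes with norm $\|\cdot\|_{2,\infty}$.

We use the following standard facts \cite{bdhps}, for $r\ge2$. A BSDE with a Lipschitz generator is uniquely solvable if its terminal value is in $L^r$ and its generator at zero has finite $\|\cdot\|_{r,1}$ norm. If $dY=b\,dt+ZdW$ on $[s,t]$, with $\|Y\|_{r,\infty}<\infty$ and $|b|\le C(|Y|+|Z|)+a$, then
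\begin{equation}\label{bsde}
\|Y\|_{r,\infty}+\|Z\|_{r,2}\le C_r\big(\|Y(t)\|_{L^r}+\|a\|_{r,1}\big).
\end{equation}
In particular \eqref{state} is well posed, with finite moments of all orders.

Let $\bar u$ minimize $J(u)=J(u,\tau^u)$ over $\mathcal U$. Put $\tau=\tau^{\bar u}>0$ and $\bar M=M^{\bar u}$, and let $\bar w=(\bar X,\bar Y,\bar Z)$ be the optimal trajectory on $[0,\tau]$. A coefficient with the single argument $t$, or with no argument, is evaluated along $(\bar w,\bar u)$. We set $\delta f(t,u)=f(t,\bar X(t),u)-f(t)$, and define $\delta\sigma(t,u)$ likewise. For a function $\psi$ of $x$ and a matrix $\Xi$, we write
\[
\psi_{xx}:\Xi=\sum_{a,b}\Xi_{ab}\,\partial_a\partial_b\psi,\qquad
\A\psi(t,x,u)=\sum_a f_a(t,x,u)\partial_a\psi(x)+\tfrac12\psi_{xx}(x):\sigma\sigma^\top(t,x,u).
\]

\medskip\noindent\textbf{Adjoint equations.} Let $G(t,w,u)=l(t,w,u)+\ip{q(t)}{g(t,w,u)}$, where $q$ solves the linear equation
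\begin{equation}\label{q}
-dq=G_y(t)dt+\sum_jG_{z^j}(t)dW^j,\qquad q(0)=-\gamma_y(\bar Y(0)).
\end{equation}
Let the $\R^{m\times n}$-valued processes $\pi,\kappa^j$ and $\varrho^j=\kappa^j+\pi\sigma^j_x$ be given by
\begin{equation}\label{pi}
d\pi=\Big[g_x+g_y\pi-\pi f_x+\sum_j(g_{z^j}\varrho^j-\kappa^j\sigma_x^j)\Big]dt+\sum_j\kappa^jdW^j,\qquad \pi(\tau)=\Psi_x(\bar X(\tau)).
\end{equation}
Then $\|q\|_{r,\infty}+\|\kappa\|_{r,2}<\infty$ for all $r$. Applying \eqref{bsde} on $[t,\tau]$ to $1_B\pi$, $B\in\F_t$, shows that $\pi$ is bounded. Define
\begin{align*}
\Pi(t)x&=(x,\pi(t)x,\varrho^1(t)x,\dots,\varrho^d(t)x),\qquad \phi(x)=\beta(x)-\ip{q(\tau)}{\Psi(x)},\\
\hat G(t,u)&=G\big(t,\bar X(t),\bar Y(t),\bar Z(t)+\pi(t)\delta\sigma(t,u),u\big)-G(t)-\ip{G_z(t)}{\pi(t)\delta\sigma(t,u)}.
\end{align*}

Let $\mathbb L$ be the Hilbert space of square integrable $\F_\tau$-measurable pairs $\eta=(\eta_1,\eta_2)$, with $\eta_1\in\R^n$ and $\eta_2$ a symmetric $n\times n$ matrix. Its inner product is $(\eta,\eta')_{\mathbb L}=\E[\ip{\eta_1}{\eta_1'}+\frac12\ip{\eta_2}{\eta_2'}]$. Given $\lambda_0\ge0$, $\lambda\in\R$ and $\eta\in\mathbb L$, put $H=\ip pf+\ip k\sigma+\lambda_0G$ and solve
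\begin{equation}\label{pP}
\begin{cases}
-dp=H_x(t)dt-\sum_jk^jdW^j,\\
-dP=\big[f_x^\top P+Pf_x+\sum_j\big(\sigma_x^{j\top}P\sigma_x^j+\sigma_x^{j\top}K^j+K^j\sigma_x^j\big)+\Pi^\top H_{ww}(t)\Pi\big]dt-\sum_jK^jdW^j,\\
p(\tau)=(\lambda_0\phi_x+\lambda\Phi_x)(\bar X(\tau))-\eta_1,\qquad P(\tau)=(\lambda_0\phi_{xx}+\lambda\Phi_{xx})(\bar X(\tau))-\eta_2,
\end{cases}
\end{equation}
with $p,P\in\mathcal S^2$ and $k,K\in\mathcal M^2$. We say that $\MP(\lambda_0,\lambda,\eta)$ holds if, for a.e. $t\in[0,\tau]$, almost surely, for all $u\in U$,
\begin{equation}\label{mp}
\mathcal H(t,u):=\ip{p}{\delta f(t,u)}+\ip{k}{\delta\sigma(t,u)}+\tfrac12\ip{P\delta\sigma(t,u)}{\delta\sigma(t,u)}+\lambda_0\hat G(t,u)\ge0.
\end{equation}
We abbreviate $\MP(\lambda_0,\lambda,0)$ to $\MP(\lambda_0,\lambda)$. The processes $P$ and $q$ go back to \cite{peng90} and \cite{peng93}. The map $\Pi$ and the shift of $\bar Z$ by $\pi\delta\sigma$ are ideas of Hu \cite{hu}.

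\medskip\noindent\textbf{Terminal rates.} Define
\[
\mathsf c(t,x,u,q)=(l+\ip qg)\big(t,x,\Psi(x),\Psi_x(x)\sigma(t,x,u),u\big)+\A\beta(t,x,u)-\ip{q}{\A\Psi(t,x,u)}.
\]
The random functions
\[
\mathsf c(u)=\mathsf c(\tau,\bar X(\tau),u,q(\tau)),\qquad \mathsf h(u)=\A\Phi(\tau,\bar X(\tau),u)
\]
give the rates of change of the cost and of the mean when the system is continued with the control value $u$. With infinite values allowed, set
\[
h^-=\E\inf_{u\in U}\mathsf h(u),\qquad h^+=\E\sup_{u\in U}\mathsf h(u),\qquad \Lambda(\lambda)=\E\inf_{u\in U}\big[\mathsf c(u)+\lambda\mathsf h(u)\big].
\]
When $\bar M(\tau)=\alpha$, we call the arrival \emph{tangential} if
\[
\lim_{s\uparrow\tau}\frac{\alpha-\bar M(s)}{\tau-s}=0.
\]
Thus a non-tangential arrival only requires the upper limit of this quotient to be positive. By Lemma \ref{rates}, $h^+>0$ if the arrival is not tangential, and $h^-\le0\le h^+$ if it is.

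Finally, under Assumption \ref{a3}, the averages
\[
\zeta^s=\frac1{\tau-s}\int_s^\tau\big((\A\Phi)_x(t),(\A\Phi)_{xx}(t)\big)dt
\]
are bounded in $\mathbb L$. Let $\mathcal D$ be the closed convex hull of their weak cluster points as $s\uparrow\tau$. It is nonempty and weakly compact. It is a single point if the integrand converges in probability as $t\uparrow\tau$.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar u\in\mathcal U$ be optimal.

(i). Suppose that $\tau<T$. Exactly one of the following cases occurs.
\begin{itemize}
\item[(a)] The arrival is not tangential, or $h^-<0<h^+$. Then there is $\lambda\in\R$ such that
\begin{equation}\label{normal}
\MP(1,\lambda)\ \text{holds and}\ \Lambda(\lambda)=0.
\end{equation}
If the arrival is not tangential, $\lambda$ is the smallest zero of $\Lambda$.
\item[(b)] The arrival is tangential and $h^-=0<h^+$. Then \eqref{normal} holds for some $\lambda$, or $\MP(0,1)$ holds.
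\item[(c)] $h^+=0$. If Assumption \ref{a3} also holds, there are $\zeta\in\mathcal D$ and $(\lambda_0,\lambda,\nu)\ne0$, with $\lambda_0,\nu\ge0$, such that $\MP(\lambda_0,\lambda,\nu\zeta)$ holds.
\end{itemize}

(ii). Suppose that $\tau=T$ and $\bar M(T)=\alpha$. If the arrival is not tangential, or $h^-<0$, then $\MP(1,\lambda)$ holds for some $\lambda\ge0$ which satisfies $\lambda=0$ or $\Lambda(\lambda)\le0$. In the remaining case, this conclusion or $\MP(0,1)$ holds.

(iii). If $\bar M<\alpha$ on $[0,T]$, then $\MP(1,0)$ holds.
\end{theorem}

\begin{remark}\label{compare}
The hypothesis on $h^{\bar u}$ in \cite{yang20,wy,sy} makes the arrival non-tangential. If also $\tau<T$ and $\bar u(t)\to\bar u(\tau)$ in probability as $t\uparrow\tau$, then \eqref{normal} and Lemma \ref{terminal} give
\[
\lambda=-\E[\mathsf c(\bar u(\tau))]/h^{\bar u}(\tau).
\]
This is the expectation of the factor $\mathcal L/h^{\bar u}(\tau)$ in \cite{wy}, with $\bar Z(\tau)$ read as $\Psi_x\sigma$. If $U$ is convex and the coefficients are continuously differentiable in $(w,u)$, differentiating \eqref{mp} at $\bar u(t)$ gives the local condition $\ip{H_u(t)}{u-\bar u(t)}\ge0$.

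As is usual for spike variations, we ask for more regularity in $w$ and more moments of the controls than \cite{wy}. We also take the terminal functions deterministic. We need no derivatives in $t$ or $u$.
\end{remark}

\begin{remark}\label{limits}
Part (i)(c) is informative when no element of $\mathcal D$ is linearly dependent with $(\Phi_x,\Phi_{xx})(\bar X(\tau))$ in $\mathbb L$, since then $(\lambda_0,p(\tau),P(\tau))\ne0$. Otherwise it can be satisfied trivially. Remark \ref{closed} treats a basic dependent case. The set $\mathcal D$ is analogous to the essential values used for free end-time problems \cite{vinter}, and $\nu$ is analogous to the multiplier of a tangency condition in state-constrained control \cite{bdd}.
\end{remark}

\section{Preliminary results}\label{s3}

We first vary the control at the fixed horizon $\tau$. Let $\mathcal U_0$ be the set of $v\in\mathcal U$ that coincide with $\bar u$ on $[s,T]$ for some $s<\tau$. For $v\in\mathcal U_0$, let $\bxi^v=(\xi,\Xi)\in\mathcal S^2$ start from zero and solve
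\begin{equation}\label{var}
\begin{cases}
d\xi=\big[f_x\xi+\frac12f_{xx}:\Xi+\delta f\big]dt+\sum_j\big[\sigma^j_x\xi+\frac12\sigma^j_{xx}:\Xi+\delta\sigma^j\big]dW^j,\\
d\Xi=\big[f_x\Xi+\Xi f_x^\top+\sum_j\sigma_x^j\Xi\sigma_x^{j\top}+\delta\sigma\delta\sigma^\top\big]dt+\sum_j\big[\sigma^j_x\Xi+\Xi\sigma_x^{j\top}\big]dW^j,
\end{cases}
\end{equation}
where $\delta f,\delta\sigma$ are evaluated at $(t,v(t))$. Define a bounded linear functional on $\mathcal S^2$ by
\[
F^J(\xi,\Xi)=\E\big[\ip{\phi_x}{\xi}+\tfrac12\phi_{xx}:\Xi\big](\tau)+\E\int_0^\tau\big[\ip{G_x}{\xi}+\tfrac12\ip{\Pi^\top G_{ww}\Pi}{\Xi}\big]dt,
\]
and put $\dot J^v=F^J(\bxi^v)+\E\int_0^\tau\hat G(t,v(t))dt$.

Let $\mathcal K\subset\R\times\mathcal S^2$ be the convex cone generated by the pairs $(\dot J^v,\bxi^v)$, $v\in\mathcal U_0$. For $V=(\dot J(V),\bxi)\in\mathcal K$, set
\[
\dot M(V,t)=\E\big[\ip{\Phi_x}{\xi}+\tfrac12\Phi_{xx}:\Xi\big](t),\qquad \dot M(V)=\dot M(V,\tau).
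\]
These are linear in $V$, and $\dot M(V,t)$ is continuous in $t$.

We realize $V$ by diffuse perturbations, a classical device \cite{ly}. Fix $v_1,\dots,v_I\in\mathcal U_0$, a probability vector $\theta\in\R^I$ and $\rho\in(0,1)$. Divide $[0,\tau]$ into $N$ equal intervals. In each, use $v_1,\dots,v_I$ on consecutive subintervals of relative lengths $\rho\theta_1,\dots,\rho\theta_I$. Use $\bar u$ at all other times, and call the resulting control $u^{\rho,N,\theta}$.

In the next two lemmas, $u=u^{\rho,N,\theta^N}$ with $\theta^N\to\theta$, and $V=(\dot J(V),\bxi)=\sum_i\theta_i(\dot J^{v_i},\bxi^{v_i})$. \emph{We let $N\to\infty$ first.} Thus $A=O(\rho^a)$ means $\limsup_N|A|\le C\rho^a$, and $A=o(\rho)$ means $\limsup_N|A|\le\rho\,\epsilon(\rho)$ with $\epsilon(0+)=0$. Here $C$ and $\epsilon(\cdot)$ may depend on the $v_i$, but not on the weights. We write $\Delta$ for the difference between a quantity under $u$ and under $\bar u$, and $\mathbf X=(\Delta X,\Delta X\Delta X^\top)$.

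\begin{lemma}\label{forward}
We have $\|\Delta X\|_{r,\infty}=O(\rho^{1/2})$ for all $r\ge2$. For every bounded linear functional $F$ on $\mathcal S^2$,
\begin{equation}\label{weak}
F(\mathbf X)=\rho F(\bxi)+\|F\|\,o(\rho),
\end{equation}
with $\epsilon(\cdot)$ independent of $F$. Moreover,
\begin{equation}\label{mean}
\sup_{t\le\tau}|M^u(t)-\bar M(t)-\rho\dot M(V,t)|=o(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Let $E^i$ be the set of times at which $v_i$ is used, and $E=\bigcup_iE^i$. As $N\to\infty$, $1_{E^i}\to\rho\theta_i$ weakly-$*$ in $L^\infty(0,\tau)$. By dominated convergence, every fixed process $a$ with $\|a\|_{r,2}<\infty$ satisfies
\begin{equation}\label{equi}
\lim_N\|1_Ea\|_{r,2}=\rho^{1/2}\|a\|_{r,2}.
\end{equation}
Put $\Gamma=1+|\bar w|+|\bar u|+\sum_i|v_i|+|\kappa|$. Then $\|\Gamma\|_{r,2}<\infty$ for all $r$, and $|\delta f(t,u(t))|+|\delta\sigma(t,u(t))|\le C1_E\Gamma$. The usual SDE estimate and \eqref{equi} give the first claim.

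Let $\varpi$ be a bounded increasing modulus of continuity for all the second derivatives. Split $\Omega$ according to whether $\sup_t|\Delta X|\le\rho^{1/4}$. Dominated convergence on this event, and the inequalities of H\"older and Markov on its complement, give
\begin{equation}\label{modulus}
\big\|\varpi(|\Delta X|)|\Delta X|^2\big\|_{r,\infty}+\big\|\varpi(C\Gamma|\Delta X|)\Gamma^2|\Delta X|^2\big\|_{r,1}=o(\rho).
\end{equation}

By the formulas of It\^o and Taylor, $\mathbf X$ solves \eqref{var} with $v=u$ and with additional drift and diffusion terms. Collect these in a vector $\mathbf r$. Then
\[
|\mathbf r|\le C\Gamma(|\Delta X|+|\Delta X|^2)\ \text{on }E,\qquad |\mathbf r|\le C\big(\varpi(|\Delta X|)+|\Delta X|\big)|\Delta X|^2\ \text{off }E.
\]
Hence $\|1_E\mathbf r\|_{2,2}=O(\rho)$ and $\|1_{E^c}\mathbf r\|_{2,2}=o(\rho)$.

Let $\mathbf s^v\in\mathcal M^2$ be the vector of inhomogeneous terms of \eqref{var}. The solution of this linear system is a bounded linear function of its inhomogeneous terms, from $\mathcal M^2$ to $\mathcal S^2$. The composition of this map with $F$ is therefore represented by some $\chi\in\mathcal M^2$, independent of $\rho$ and $N$, with $\|\chi\|_{2,2}\le C\|F\|$. Thus
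\[
F(\mathbf X)=\sum_i(\chi,1_{E^i}\mathbf s^{v_i})_{\mathcal M^2}+(\chi,\mathbf r)_{\mathcal M^2}.
\]
The sum converges to $\rho F(\bxi)$ as $N\to\infty$. By \eqref{equi}, the last term is bounded by
\[
\|1_E\chi\|_{2,2}\|1_E\mathbf r\|_{2,2}+\|\chi\|_{2,2}\|1_{E^c}\mathbf r\|_{2,2}=\|F\|\,o(\rho).
\]
This proves \eqref{weak}.

A Taylor expansion of $\Phi$, with \eqref{weak} and \eqref{modulus}, gives the estimate in \eqref{mean} for each $t$, with $\epsilon(\cdot)$ independent of $t$. The functions $M^u$ have uniformly bounded derivatives $\E\A\Phi(t,X^u(t),u(t))$. By equicontinuity the supremum over $t$ can be taken inside $\limsup_N$.
\end{proof}

We shall use one duality identity twice. Let $(Y,Z)$ solve the backward equation of \eqref{state} on $[0,\tau]$ under any admissible control, with any terminal value having all moments. It\^o's formula for $\ip q{\Delta Y}$ gives
\begin{equation}\label{dual}
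\ip{\gamma_y}{\Delta Y(0)}+\E\int_0^\tau\Delta l\,dt=\E\int_0^\tau\big[\Delta G-\ip{G_y}{\Delta Y}-\ip{G_z}{\Delta Z}\big]dt-\E\ip{q(\tau)}{\Delta Y(\tau)}.
\end{equation}
The next lemma adapts the expansion of \cite{hu} to our perturbations.

\begin{lemma}\label{backward}
We have $J(u,\tau)=J(\bar u)+\rho\dot J(V)+o(\rho)$.
\end{lemma}

\begin{proof}
Write $\Delta f=f_x\Delta X+\delta f+R_f$ and $\Delta\sigma^j=\sigma^j_x\Delta X+\delta\sigma^j+R^j_\sigma$. Then $|R_f|+|R_\sigma|\le C(1_E|\Delta X|+|\Delta X|^2)$, so $\|R_\sigma\|_{r,2}=O(\rho)$. Define $\hat w=(0,\hat Y,\hat Z)$ by
\[
\Delta w=\Pi\Delta X+(0,0,\pi\delta\sigma)+\hat w.
\]
From \eqref{pi} we obtain $d\hat Y=b\,dt+(\hat Z-\pi R_\sigma)dW$, where
\[
b=\Delta g-g_w\Pi\Delta X-\pi(\delta f+R_f)-\sum_j\kappa^j(\delta\sigma^j+R_\sigma^j).
\]
Remove $\hat w$ from $\Delta g$ by the Lipschitz property of $g$. Then use Taylor's formula off $E$ and linear growth on $E$. Since $|\Pi|\le C\Gamma$, we get
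\[
|b|\le C\big(|\hat Y|+|\hat Z-\pi R_\sigma|\big)+C\Gamma^2\big(1_E+|\Delta X|^2\big).
\]
Also $|\hat Y(\tau)|\le C|\Delta X(\tau)|^2$. So \eqref{bsde} and \eqref{equi} give $\|\hat Y\|_{r,\infty}+\|\hat Z\|_{r,2}=O(\rho)$ for all $r$. In particular $\Delta Y(0)=O(\rho)$, and \eqref{dual} yields
\[
J(u,\tau)-J(\bar u)=\E\big[\phi(X^u(\tau))-\phi(\bar X(\tau))\big]+\E\int_0^\tau Q\,dt+O(\rho^2),
\]
where $Q=\Delta G-\ip{G_y}{\Delta Y}-\ip{G_z}{\Delta Z}$.

Put $Q_0=\ip{G_x}{\Delta X}+\frac12\ip{G_{ww}\Pi\Delta X}{\Pi\Delta X}$. Off $E$, Taylor's formula gives
\[
|Q-Q_0|\le C(1+|q|)\big[(\Gamma|\Delta X|+|\hat w|)|\hat w|+\varpi(C\Gamma|\Delta X|)\Gamma^2|\Delta X|^2\big].
\]
By \eqref{modulus}, the expected integral of the right side is $o(\rho)$. On $E$, with $e=\Gamma|\Delta X|+|\hat w|$,
\[
|Q-\hat G(t,u(t))|+|Q_0|\le C(1+|q|)(\Gamma+e)e.
\]
Since $\|1_Ee\|_{r,2}=O(\rho)$, the expected integral over $E$ is $O(\rho^{3/2})$. Expanding $\phi$ as well, we find
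\[
J(u,\tau)-J(\bar u)=F^J(\mathbf X)+\sum_i\E\int_{E^i}\hat G(t,v_i(t))dt+o(\rho).
\]
Now apply \eqref{weak} and the weak-$*$ convergence of $1_{E^i}$.
\end{proof}

Next we vary the horizon. For a $U$-valued random variable $v$ with all moments, put
\[
R(v)=(c(v),h(v))=\big(\E\mathsf c(v),\E\mathsf h(v)\big).
\]
Call a family of controls \emph{bounded} if $\sup_t\E|u(t)|^r$ is bounded over the family for each $r$. From now on, except in Lemma \ref{mix}, the symbol $o$ has its ordinary meaning.

\begin{lemma}\label{horizon}
Over a bounded family of controls, $J(u,\cdot)$ and $M^u$ are uniformly Lipschitz. Let $(u_N)$ be bounded and agree with $\bar u$ on $[0,\tau]$ outside deterministic sets whose measures tend to zero. Let $s_N\le\tau$ and $t_N\in[s_N,T]$ both tend to $\tau$. Then
\begin{equation}\label{hor}
\big(J(u_N,t_N)-J(u_N,s_N),\ M^{u_N}(t_N)-M^{u_N}(s_N)\big)=\int_{s_N}^{t_N}R(u_N(t))dt+o(t_N-s_N).
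\end{equation}
\end{lemma}

\begin{proof}
Let $s<t$, and let $(X,Y,Z)$ solve \eqref{state} with horizon $t$. Put $\tilde Y=Y-\Psi(X)$ and $\tilde Z=Z-\Psi_x(X)\sigma(\cdot,X,u)$. With coefficients evaluated along this solution,
\[
d\tilde Y=(g-\A\Psi)dt'+\tilde ZdW,\qquad \tilde Y(t)=0.
\]
By \eqref{bsde} on $[s,t]$,
\begin{equation}\label{short}
\|\tilde Y\|_{r,\infty}+\|\tilde Z\|_{r,2}\le C(t-s).
\end{equation}
Hence replacing $(Y,Z)$ by $(\Psi,\Psi_x\sigma)$ changes $\int_s^tg\,dt'$ and $\int_s^tl\,dt'$ by at most $C(t-s)^{3/2}$ in $L^2$.

On $[0,s]$, the backward equations with horizons $t$ and $s$ have the same generator. Their values at time $s$ differ by
\[
\tilde Y(s)=\E\Big[\int_s^t(\A\Psi-g)dt'\,\Big|\,\F_s\Big].
\]
So their solutions differ by at most $C(t-s)$ in the norms of \eqref{bsde}. Let $q^{u,s}$ be defined by \eqref{q} with $(u,s)$ in place of $(\bar u,\tau)$, and apply \eqref{dual} with this reference pair. The integrand on its right side is now a second-order Taylor remainder. Therefore $\gamma(Y(0))+\E\int_0^sl\,dt'$ changes by $-\E\ip{q^{u,s}(s)}{\tilde Y(s)}$, up to $C(t-s)^2$. Adding the contributions of $\int_s^tl\,dt'$ and $\beta$, we get
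\begin{equation}\label{hor2}
\Big|J(u,t)-J(u,s)-\int_s^t\E\,\mathsf c\big(t',X^u(t'),u(t'),q^{u,s}(s)\big)dt'\Big|\le C(t-s)^{3/2}.
\end{equation}
Together with $dM^u/dt=\E\A\Phi(t,X^u(t),u(t))$, this proves the Lipschitz bounds.

For the given sequence, $\|X^{u_N}-\bar X\|_{r,\infty}\to0$ on $[0,\tau]$. Thus $X^{u_N}(t)\to\bar X(\tau)$ in $L^r$, uniformly for $t\in[s_N,t_N]$. By \eqref{bsde}, the $\mathcal M^2(0,s_N)$ distance between $\bar w$ and the trajectory of $(u_N,s_N)$ tends to zero. In the linear equation for $q^{u_N,s_N}$, the bounded coefficients then converge in measure and the inhomogeneous terms converge in $\mathcal M^2$. It follows that $q^{u_N,s_N}(s_N)\to q(\tau)$ in $L^2$.

For each $\omega$, the functions $\mathsf c$ and $\A\Phi$ are uniformly continuous on bounded sets. They have polynomial growth, and their arguments have bounded moments. Consequently
\begin{equation}\label{freeze}
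\sup_{s_N\le t\le t_N}\E\big|\mathsf c\big(t,X^{u_N}(t),u_N(t),q^{u_N,s_N}(s_N)\big)-\mathsf c(u_N(t))\big|\to0,
\end{equation}
and the same holds for $\A\Phi$ and $\mathsf h$. With \eqref{hor2}, this gives \eqref{hor}.
\end{proof}

Let $\mathcal V$ be the set of $U$-valued random variables that take finitely many values and are $\F_s$-measurable for some $s<\tau$. Let $\mathcal C\subset\R^2$ be the set of cluster points of
\[
\frac1{\tau-s}\int_s^\tau R(\bar u(t))dt\qquad\text{as }s\uparrow\tau.
\]
It is nonempty and compact.

\begin{lemma}\label{rates}
The set $R(\mathcal V)$ is convex, and its closure contains $\mathcal C$. For all $a,b\in\R$,
\begin{equation}\label{inf}
\inf_{v\in\mathcal V}[a\,c(v)+b\,h(v)]=\E\inf_{u\in U}[a\,\mathsf c(u)+b\,\mathsf h(u)].
\end{equation}
If $\bar M(\tau)=\alpha$, every $(c_*,h_*)\in\mathcal C$ satisfies $\max(0,h^-)\le h_*\le h^+$. The arrival is then tangential exactly when $h_*=0$ throughout $\mathcal C$.
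\end{lemma}

\begin{proof}
Let $v,v'\in\mathcal V$ be $\F_s$-measurable with $0<s<\tau$. Since $\F_s$ has no atoms, Lyapunov's convexity theorem shows that $\{R(1_Bv+1_{B^c}v'):B\in\F_s\}$ is convex. Hence $R(\mathcal V)$ is convex.

Take a dense sequence in $U$. By monotone convergence, the right side of \eqref{inf} is the limit of the expected minima over its first $I$ terms. Each minimum is attained by an $\F_\tau$-measurable variable with finitely many values. As $\F_\tau$ is generated by $\bigcup_{s<\tau}\F_s$, this variable can be approximated in probability by elements of $\mathcal V$ with the same values. This proves \eqref{inf}.

By \eqref{inf}, $R(\bar u(t))$ lies in every closed half-plane containing $R(\mathcal V)$. So $\mathcal C\subset\overline{R(\mathcal V)}$, and $h^-\le h_*\le h^+$. Finally, by Lemma \ref{horizon} with $u_N=\bar u$, the numbers $h_*$ are exactly the cluster values of the positive quotients $(\alpha-\bar M(s))/(\tau-s)$.
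\end{proof}

We now use optimality. Define
\[
\ul=\sup\{-c(v)/h(v):v\in\mathcal V,\ h(v)>0\}\quad\text{if }\tau<T,\qquad \ul=0\quad\text{if }\tau=T.
\]
If $\tau<T$ and $h^+>0$, then $\ul\in(-\infty,+\infty]$ by \eqref{inf}.

\begin{lemma}\label{hit}
Suppose that $\bar M(\tau)=\alpha$, and that $h^+>0$ if $\tau<T$. Let $V\in\mathcal K$.

(i). If $\dot M(V)<0$, then $\dot J(V)\ge\ul\,|\dot M(V)|$.

(ii). If $\dot M(V)\ge0$, then either $\dot M(V)=0\le\dot J(V)$, or there are $(c_*,h_*)\in\mathcal C$ and $a,b\ge0$ with $a+b=1$ such that
\begin{equation}\label{early}
a\dot M(V)=b\,h_*,\qquad a\dot J(V)\ge b\,c_*.
\end{equation}

(iii). If $\tau<T$, then $c_*\le h_*c(v)/h(v)$ for all $(c_*,h_*)\in\mathcal C$ and all $v\in\mathcal V$ with $h(v)>0$.
\end{lemma}

\begin{proof}
By homogeneity, we may assume that the weights of $V$ sum to one. Take $\rho_N\downarrow0$, and for each $\rho_N$ a sufficiently fine partition. Lemmas \ref{forward} and \ref{backward} give a bounded sequence $u_N$ with
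\begin{equation}\label{seq}
J(u_N,\tau)=J(\bar u)+\rho_N\dot J(V)+o(\rho_N),\qquad M^{u_N}=\bar M+\rho_N\dot M(V,\cdot)+o(\rho_N),
\end{equation}
the latter uniformly on $[0,\tau]$. If $\tau<T$, fix any $v\in\mathcal V$ with $h(v)>0$ and redefine $u_N=v$ on $(\tau,T]$. Put $\tau_N=\tau^{u_N}$.

Since $\bar M<\alpha$ on $[0,\tau)$, we have $\liminf\tau_N\ge\tau$. If $\tau<T$, then \eqref{hor} gives $M^{u_N}(\tau+\sqrt{\rho_N})>\alpha$ for large $N$. Thus $\tau_N\to\tau$ in all cases. After passing to a subsequence, one of two situations occurs.

\textbf{Suppose that $\tau_N\ge\tau$ for all $N$.} Then $M^{u_N}(\tau)\le\alpha$, so $\dot M(V)\le0$. If $\tau=T$, then $\tau_N=T$ and optimality gives $\dot J(V)\ge0$. If $\tau<T$, then $M^{u_N}(\tau_N)=\alpha$. So \eqref{hor} and \eqref{seq} give $(\tau_N-\tau)/\rho_N\to|\dot M(V)|/h(v)$, and optimality gives
\begin{equation}\label{late}
\dot J(V)+|\dot M(V)|\,c(v)/h(v)\ge0.
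\end{equation}

\textbf{Suppose that $\tau_N<\tau$ for all $N$.} Put $d_N=\rho_N+\tau-\tau_N$. From $M^{u_N}(\tau_N)=\alpha$, optimality, \eqref{hor} and \eqref{seq},
\[
\rho_N\dot M(V)=\int_{\tau_N}^\tau h(\bar u(t))dt+o(d_N),\qquad \rho_N\dot J(V)\ge\int_{\tau_N}^\tau c(\bar u(t))dt+o(d_N).
\]
Divide by $d_N$ and pass to a further subsequence. This gives \eqref{early}, and (ii) follows.

If $\dot M(V)<0$, then $\dot M(V,t)\le\dot M(V)/2$ near $\tau$. By \eqref{seq}, $M^{u_N}<\alpha$ on all of $[0,\tau]$ for large $N$. So only the first situation occurs. As $v$ in \eqref{late} is arbitrary, (i) follows.

For (iii), choose $s_N\uparrow\tau$ along which the averages defining $\mathcal C$ tend to $(c_*,h_*)$. Let $u_N=\bar u$ on $[0,s_N]$ and $u_N=v$ afterwards. This control is admissible for large $N$. By \eqref{hor}, its mean exceeds $\alpha$ at time $s_N+\sqrt{\tau-s_N}$, so $s_N<\tau^{u_N}\to\tau$. Applying \eqref{hor} to $u_N$ and to $\bar u$, we get $(\tau^{u_N}-s_N)/(\tau-s_N)\to h_*/h(v)$ and
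\[
0\le\frac{J(u_N)-J(\bar u)}{\tau-s_N}\to\frac{h_*c(v)}{h(v)}-c_*.\qedhere
\]
\end{proof}

When $h^+=0$, there is no $v$ with which to push the mean up to $\alpha$. We then control the slope of the perturbed mean instead. Under Assumption \ref{a3}, put
\[
\vartheta(V)=\min_{\zeta\in\mathcal D}(\zeta,\bxi(\tau))_{\mathbb L}=\liminf_{s\uparrow\tau}(\zeta^s,\bxi(\tau))_{\mathbb L}.
\]
This function is concave and positively homogeneous on $\mathcal K$.

\begin{lemma}\label{mix}
Let Assumption \ref{a3} hold and $\bar M(\tau)=\alpha$. There are no $V_+,V_-\in\mathcal K$ with
\[
\dot J(V_\pm)<0,\qquad \vartheta(V_\pm)>0,\qquad \dot M(V_-)<0<\dot M(V_+).
\]
\end{lemma}

\begin{proof}
Suppose that they exist. After rescaling, they are generated by a common family $v_1,\dots,v_I$ with probability vectors $\theta_\pm$. For $a\in[0,1]$ put $\theta(a)=a\theta_++(1-a)\theta_-$, and let $V_a=(\dot J(V_a),\bxi_a)$ be the corresponding element of $\mathcal K$. The functionals
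\[
F_s(\xi,\Xi)=\frac1{\tau-s}\E\int_s^\tau\big[\ip{(\A\Phi)_x}{\xi}+\tfrac12(\A\Phi)_{xx}:\Xi\big]dt
\]
on $\mathcal S^2$ have uniformly bounded norms. Since $\bxi_a$ is continuous in $L^2$, we have $F_s(\bxi_a)-(\zeta^s,\bxi_a(\tau))_{\mathbb L}\to0$ as $s\uparrow\tau$. By linearity in $a$, there are $\varepsilon>0$ and $s_0<\tau$ such that every $v_i$ equals $\bar u$ on $[s_0,T]$ and
\[
\dot J(V_a)\le-\varepsilon,\qquad F_s(\bxi_a)\ge\varepsilon\qquad(0\le a\le1,\ s_0\le s<\tau).
\]

Fix a small $\rho$. By \eqref{mean}, for large $N$ the mean at time $\tau$ under $u^{\rho,N,\theta(a)}$ is below $\alpha$ for $a=0$ and above $\alpha$ for $a=1$. It is continuous in $a$, because a small change of $a$ alters the control on a small set of times. So there is $a_N$ such that $u_N=u^{\rho,N,\theta(a_N)}$ satisfies $M^{u_N}(\tau)=\alpha$. Pass to a subsequence with $a_N\to a$. We use $O(\rho)$ and $o(\rho)$ in the sense of Lemma \ref{forward}. These bounds do not depend on the weights, so the required smallness of $\rho$ does not depend on $a$.

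Enlarge $\varpi$ so that it is also a modulus for the fourth derivatives of $\Phi$. Then
\[
|(\A\Phi)_{xx}(t,x+x',u)-(\A\Phi)_{xx}(t,x,u)|\le C(1+|x|+|x'|+|u|)^2\big(\varpi(|x'|)+|x'|\big).
\]
For $s_0\le s<\tau$, Taylor's formula and \eqref{weak} therefore give
\begin{align*}
M^{u_N}(s)-\bar M(s)&=-\E\int_s^\tau\big[\A\Phi(t,X^{u_N}(t),\bar u(t))-\A\Phi(t)\big]dt\\
&=-(\tau-s)\big(\rho F_s(\bxi_a)+o(\rho)\big),
\end{align*}
with $\epsilon(\cdot)$ independent of $s$. For small $\rho$ it follows that $\limsup_NM^{u_N}(s)\le\bar M(s)<\alpha$. For $s\le s_0$ we have $M^{u_N}(s)\le\max_{[0,s_0]}\bar M+O(\rho)$. Hence, for small $\rho$,
\begin{equation}\label{below}
\limsup_NM^{u_N}(s)<\alpha\qquad\text{for every }s<\tau.
\end{equation}

Now $\tau^{u_N}\le\tau$ and $M^{u_N}(\tau^{u_N})=\alpha$. Since the $M^{u_N}$ are uniformly Lipschitz, \eqref{below} forces $\tau^{u_N}\to\tau$. Lemmas \ref{backward} and \ref{horizon} give
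\[
\limsup_NJ(u_N)=\limsup_NJ(u_N,\tau)\le J(\bar u)-\rho\varepsilon+\rho\,\epsilon(\rho)<J(\bar u)
\]
for small $\rho$. This contradicts optimality.
\end{proof}

\section{Stochastic maximum principle}\label{s4}

We first pass from an inequality on $\mathcal K$ to the pointwise condition.

\begin{lemma}\label{point}
Suppose that $\lambda_0\dot J(V)+\lambda\dot M(V)-(\eta,\bxi(\tau))_{\mathbb L}\ge0$ for all $V\in\mathcal K$. Then $\MP(\lambda_0,\lambda,\eta)$ holds.
\end{lemma}

\begin{proof}
Let $V=(\dot J^v,\bxi^v)$. The first block of $\Pi$ is the identity, so
\[
\Pi^\top H_{ww}\Pi=\big(\ip pf+\ip k\sigma\big)_{xx}+\lambda_0\Pi^\top G_{ww}\Pi.
\]
By \eqref{pP} and \eqref{var}, the drift of $\ip p\xi+\frac12\ip P\Xi$ is therefore
\[
\mathcal H(t,v(t))-\lambda_0\big[\hat G(t,v(t))+\ip{G_x}\xi+\tfrac12\ip{\Pi^\top G_{ww}\Pi}{\Xi}\big].
\]
The stochastic integrands are sums of products of $\mathcal S^2$ and $\mathcal M^2$ processes, so their integrals have mean zero. Hence
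\[
\E\int_0^\tau\mathcal H(t,v(t))dt=\lambda_0\dot J(V)+\lambda\dot M(V)-(\eta,\bxi^v(\tau))_{\mathbb L}\ge0.
\]
Given $u\in U$ and $s<\tau$, take $v=u$ on $\{(t,\omega):t<s,\ \mathcal H(t,u)<0\}$ and $v=\bar u$ elsewhere. Since $\mathcal H(t,\bar u(t))=0$, this set is null. Let $s\uparrow\tau$, let $u$ run through a countable dense subset of $U$, and use the continuity of $\mathcal H$ in $u$.
\end{proof}

The next lemma replaces the continuity hypothesis at the terminal time.

\begin{lemma}\label{terminal}
If $\MP(\lambda_0,\lambda)$ holds, then every $(c_*,h_*)\in\mathcal C$ satisfies
\[
\lambda_0c_*+\lambda h_*=\E\inf_{u\in U}[\lambda_0\mathsf c(u)+\lambda\mathsf h(u)].
\]
\end{lemma}

\begin{proof}
All norms are taken on $[s,\tau]$, and $\varepsilon=\tau-s\to0$. Let $S=(q,\bar X)$, with diffusion coefficient $\Sigma$. By \eqref{short}, the drift of $S$ and $\Sigma$ have $\|\cdot\|_{r,2}$ norms at most $C\sqrt\varepsilon$. Put
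\[
\psi(q,x)=\lambda_0\big(\beta(x)-\ip q{\Psi(x)}\big)+\lambda\Phi(x).
\]
Then $p(\tau)=\psi_x(S(\tau))$, and $\psi_x$ has a continuous derivative $D\psi_x$ of linear growth. Taylor's formula and \eqref{pP} give two expansions in $L^2$:
\[
p(\tau)=\psi_x(S(s))+D\psi_x(S(s))\int_s^\tau\Sigma\,dW+o(\sqrt\varepsilon),\qquad p(\tau)=p(s)+\int_s^\tau k\,dW+o(\sqrt\varepsilon).
\]
Subtract conditional expectations given $\F_s$ and use the It\^o isometry. We obtain
\begin{equation}\label{k}
\big\|k^j-\psi_{xx}\sigma^j-\lambda_0\Psi_x^\top G_{z^j}\big\|_{2,2}=o(\sqrt\varepsilon).
\end{equation}
By continuity, the derivatives of $\psi$ and $\Psi$ here may be evaluated at $S(t)$. With this convention $p-\psi_x$, $P-\psi_{xx}$ and $\pi-\Psi_x$ tend to zero in $\|\cdot\|_{2,\infty}$.

Fix $v\in\mathcal V$, and insert these approximations and \eqref{short} into $\mathcal H(t,v)$. The processes $\delta f$, $\delta\sigma$ and $G_z$ have $\|\cdot\|_{r,2}$ norms at most $C\sqrt\varepsilon$. So by H\"older's inequality the error in $\E\int_s^\tau\mathcal H\,dt$ is $o(\varepsilon)$. The term with $G_z$ from \eqref{k} cancels the last term of $\lambda_0\hat G$. Moreover,
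\[
\ip{\psi_x}{\delta f}+\ip{\psi_{xx}\sigma}{\delta\sigma}+\tfrac12\ip{\psi_{xx}\delta\sigma}{\delta\sigma}=\A\psi(t,\bar X(t),v)-\A\psi(t,\bar X(t),\bar u(t)).
\]
What remains of $\mathcal H(t,v)$ is thus the increment of $\lambda_0\mathsf c(t,\bar X(t),\cdot,q(t))+\lambda\A\Phi(t,\bar X(t),\cdot)$ from $\bar u(t)$ to $v$. Freezing the other arguments as in \eqref{freeze}, we get
\[
0\le\E\int_s^\tau\mathcal H(t,v)dt=\int_s^\tau(\lambda_0,\lambda)\cdot\big[R(v)-R(\bar u(t))\big]dt+o(\varepsilon).
\]
Hence $\lambda_0c_*+\lambda h_*\le\lambda_0c(v)+\lambda h(v)$ for all $v\in\mathcal V$. Since $\mathcal C\subset\overline{R(\mathcal V)}$, the claim follows from \eqref{inf}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma \ref{rates}, the cases (a), (b), (c) of part (i) are exclusive and exhaustive, and $h^+>0$ in (a) and (b).

\textbf{We treat (i)(a), (i)(b) and (ii) together.} Lemma \ref{hit} applies. Consider the closed set
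\[
\mathcal I=\{\lambda\in\R:\ \lambda\ge\ul,\ \ \dot J(V)+\lambda\dot M(V)\ge0\text{ for all }V\in\mathcal K\}.
\]

\emph{Step 1. Either $\mathcal I\ne\emptyset$, or else $\MP(0,1)$ holds, the arrival is tangential and $h^-=0$.}

Suppose first that $\dot M$ takes a negative value on $\mathcal K$. Put
\[
\lambda^*=\inf\{\dot J(V)/|\dot M(V)|:V\in\mathcal K,\ \dot M(V)<0\}.
\]
By Lemma \ref{hit}(i), $\lambda^*$ is finite and $\lambda^*\ge\ul$. The linear functional $L=\dot J+\lambda^*\dot M$ is nonnegative where $\dot M<0$. If $\dot M(V)\ge0$, choose $V'\in\mathcal K$ with $\dot M(V')=-\dot M(V)-1$ and $L(V')$ arbitrarily small. Then $L(V)+L(V')=L(V+V')\ge0$, so $L(V)\ge0$. Thus $\lambda^*\in\mathcal I$.

Suppose now that $\dot M\ge0$ on $\mathcal K$. By Lemma \ref{point}, $\MP(0,1)$ holds. By Lemma \ref{terminal}, $h_*=h^-$ throughout $\mathcal C$, so $h^-\ge0$. If $h^-=0$, the arrival is tangential and we are done. If $h^->0$, then $\ul<\infty$: this is clear if $\tau=T$, and follows from Lemma \ref{hit}(iii) otherwise. Also $a>0$ in \eqref{early}, so Lemma \ref{hit}(ii) gives
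\[
\dot J+C_0\dot M\ge0\ \text{on }\mathcal K,\qquad C_0=\max_{\mathcal C}|c_*|/h^-.
\]
Hence $\max(C_0,\ul)\in\mathcal I$.

From now on let $\mathcal I\neq\emptyset$ and $\lambda=\min\mathcal I$. By Lemmas \ref{point} and \ref{terminal}, $\MP(1,\lambda)$ holds and
\begin{equation}\label{Lam}
\Lambda(\lambda)=c_*+\lambda h_*\qquad\text{for all }(c_*,h_*)\in\mathcal C.
\end{equation}

\emph{Step 2. If $\lambda>\ul$, then $\Lambda(\lambda)\le0$.}

Suppose that $\Lambda(\lambda)>0$, and put $C_1=1+\max_{\mathcal C}h_*$. If $\dot M(V)>0$, then \eqref{early} and \eqref{Lam} give
\[
a\big(\dot J(V)+\lambda\dot M(V)\big)\ge b\,\Lambda(\lambda).
\]
This excludes $a=0$. Since $a\dot M(V)=bh_*\le bC_1$, we obtain
\[
\dot J(V)+\lambda\dot M(V)\ge\Lambda(\lambda)\dot M(V)/C_1.
\]
So $\dot J(V)+(\lambda-\varepsilon)\dot M(V)\ge0$ for $0<\varepsilon\le\Lambda(\lambda)/C_1$. The same inequality is immediate when $\dot M(V)\le0$. For small $\varepsilon$ we get $\lambda-\varepsilon\in\mathcal I$, a contradiction.

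Steps 1 and 2 prove (ii), where $\ul=0$.

\emph{Step 3. If $\tau<T$, then $\Lambda(\lambda)=0$.}

If $\lambda=\ul$, Lemma \ref{hit}(iii) and \eqref{Lam} give $\Lambda(\lambda)\le0$. By Step 2 this also holds if $\lambda>\ul$. Conversely, $\lambda\ge\ul$ means that $c+\lambda h\ge0$ on $R(\mathcal V)\cap\{h>0\}$. The same then holds on $\overline{R(\mathcal V)}\cap\{h>0\}$. Fix $(c_*,h_*)\in\mathcal C$ and $v\in\mathcal V$ with $h(v)>0$. By Lemma \ref{rates}, the latter set contains $(1-\varepsilon)(c_*,h_*)+\varepsilon R(v)$ for $0<\varepsilon\le1$. Letting $\varepsilon\to0$ gives $\Lambda(\lambda)=c_*+\lambda h_*\ge0$.

If the arrival is not tangential, choose $(c_*,h_*)\in\mathcal C$ with $h_*>0$. For $\lambda'<\lambda$, Lemma \ref{rates} gives $\Lambda(\lambda')\le c_*+\lambda'h_*<0$. So $\lambda$ is the smallest zero of $\Lambda$. This proves (i)(a) and (i)(b).

\textbf{Next, we prove (i)(c).} Since $\vartheta$ is concave and positively homogeneous,
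\[
\mathcal O=\big\{\big(\dot J(V)+a,\ \dot M(V),\ -\vartheta(V)+b\big):V\in\mathcal K,\ a,b\ge0\big\}
\]
is a convex cone in $\R^3$. By Lemma \ref{mix}, it does not contain both points $(-1,\pm1,-1)$. Therefore some nonzero linear form $(\lambda_0,\lambda,\nu)$ is nonnegative on $\mathcal O$. Necessarily $\lambda_0,\nu\ge0$, and
\[
\inf_{V\in\mathcal K}\ \max_{\zeta\in\mathcal D}\ \big[\lambda_0\dot J(V)+\lambda\dot M(V)-\nu(\zeta,\bxi(\tau))_{\mathbb L}\big]\ge0.
\]
The bracket is linear and continuous in $V$. It is affine and weakly continuous in $\zeta$, and $\mathcal D$ is convex and weakly compact. By the minimax theorem \cite{sion}, the infimum and the maximum can be exchanged. So one $\zeta\in\mathcal D$ makes the bracket nonnegative for all $V$. Lemma \ref{point} gives $\MP(\lambda_0,\lambda,\nu\zeta)$.

\textbf{Finally, we prove (iii).} Here $\max_{[0,T]}\bar M<\alpha$. Choose $u_N$ as in \eqref{seq}, which uses only Lemmas \ref{forward} and \ref{backward}. Then $\tau^{u_N}=T$ for large $N$. Hence $\dot J\ge0$ on $\mathcal K$, and Lemma \ref{point} gives $\MP(1,0)$.
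\end{proof}

\begin{remark}\label{closed}
Suppose that $\A\Phi(t,x,u)=a(t)\Phi(x)+b(t,u)$ with $a$ continuous and deterministic, as for the expected wealth in a linear market. Then in case (i)(c), $\MP(\lambda_0,\lambda)$ holds for some $(\lambda_0,\lambda)\ne0$, without Assumption \ref{a3}. Indeed, in the proof of Lemma \ref{mix}, $M^{u_N}$ and $\bar M$ solve the same linear differential equation on $[s_0,\tau]$ with the same final value. So \eqref{below} holds with no condition on $\vartheta$, and the separation can be carried out in $\R^2$.
\end{remark}

In the following examples $\gamma=0$ and $l$ does not depend on $(y,z)$, so $q=0$.

\begin{example}
The example of \cite{wy} has $f=x+u$, $\sigma=0$, $x_0=0$, $U=[1,2]$, $l=u$, $\beta=0$, $\Phi(x)=x$ and $\alpha=T=1$. Every control arrives non-tangentially by time $\ln2$. The only zero of
\[
\Lambda(\lambda)=\lambda+\min_{1\le u\le2}(1+\lambda)u
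\]
is $\lambda=-\frac12$. Thus $p(t)=-\frac12e^{\tau-t}$ and $\mathcal H(t,u)=(1+p(t))(u-\bar u(t))$. Since $1+p(t)>0$ for $t>0$, the theorem forces $\bar u=1$ and $\tau=\ln2$, the optimal pair found in \cite{wy}.

The pointwise inequality displayed in \cite{wy} for this example is equivalent to $v(t)\ge\int_0^te^{t-s}v(s)ds$, with $v=u-\bar u$. It fails for $v=1_{[0,1/2]}$ and $\frac12<t<\ln2$, so it must be understood after integration in $t$. Placing $\lambda\Phi_x$ in the adjoint equation restores a pointwise condition. Adjoint equations for the variation of the terminal time are also used in \cite{sy}.
\end{example}

\begin{example}
Let $dX=u\,dt+dW$, $x_0=0$, $U=\R$, $l=u^2/2$, $\beta(x)=-2x$, $\Phi(x)=x$ and $\alpha=T=1$. With $a=M^u(\tau^u)\le1$, we have $J(u)\ge a^2/2-2a\ge-3/2$. So $\bar u=1$ is optimal, and we are in case (ii). Here $p=\lambda-2$, and $\MP(1,\lambda)$ holds only for $\lambda=1$. The two alternatives of \cite{wy} correspond to $\lambda=0$ and $\lambda=-c(1)/h(1)=3/2$. Neither is valid for all directions at once.
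\end{example}

\begin{example}
Normality can fail in (i)(b). Let $T=2$, $U=[0,1]$, $x_0=0$, $\Phi(x)=x$, $\alpha=\frac12$, $\beta=0$ and
\[
dX=(u^2+1-t)dt+dW,\qquad l=-1-u.
\]
Every control has $\tau^u\le1$ and $\E\int_0^{\tau^u}u^2dt=\frac12(1-\tau^u)^2$. By the Cauchy--Schwarz inequality,
\[
J(u)\ge-\tau^u-(1-\tau^u)/\sqrt2\ge-1.
\]
So $\bar u=0$ is optimal. It arrives tangentially at $\tau=1$, with $h^-=0$ and $h^+=1$. Condition $\MP(\lambda_0,\lambda)$ reads $\lambda u^2-\lambda_0u\ge0$ on $[0,1]$, which forces $\lambda_0=0$.
\end{example}

\begin{example}
The multiplier $\nu$ cannot be omitted from (i)(c). Let $T=2$, $U=[-2,0]$, $x_0=(0,1)$, $\Phi(x)=x_1$, $\alpha=\frac12$, $\beta(x)=x_2$ and
\[
dX_1=X_2dt,\qquad dX_2=u\,dt+dW,\qquad l=\tfrac12(u+1)^2+9\big((t-1)^+\big)^2.
\]
The function $M^u$ has the continuous derivative $\E X_2^u$. If it reaches $\alpha$, then $\E X^u_2(\tau^u)\ge0$, so $J(u)\ge0$. If it does not, then $\E X_2^u(2)\ge-3$ and the running cost is at least $3$, so again $J(u)\ge0$. Hence $\bar u=-1$, which has $\tau=1$ and $J(\bar u)=0$, is optimal.

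Here $h^+=\E\bar X_2(1)=0$, and $\mathcal D$ consists of the single point $\zeta=((0,1),0)$. We find
\[
\mathcal H(t,u)=\big(\lambda_0-\nu+\lambda(1-t)\big)(u+1)+\tfrac12\lambda_0(u+1)^2.
\]
Thus $\MP(\lambda_0,\lambda,\nu\zeta)$ holds exactly when $\lambda=0$ and $\nu=\lambda_0$. In particular, $\MP(\lambda_0,\lambda)$ fails for every $(\lambda_0,\lambda)\ne0$.
\end{example}

\section{Conclusion}\label{s5}

Under Assumptions \ref{a1} and \ref{a2}, the maximum principle with varying terminal time needs neither a convex control domain nor a derivative of the mean at the optimal terminal time. It holds in normal form unless the arrival is tangential and one of the extreme rates $h^\pm$ vanishes. In those cases we obtained Fritz John principles, using Assumption \ref{a3} when $\tau<T$ and $h^+=0$. The examples show that both exceptions occur.

Two questions remain open when $h^+=0$: to find a terminal condition on the Hamiltonian, and to find a nontrivial condition in all the dependent cases of Remark \ref{limits}.

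\end{document}
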